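\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
\Large\bf The Minimax Work-Variance Product for Unbiased Estimation\\ of Bounded Discounted Cost Is $\pi/(4c^3)$
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the estimation of $\E\int_0^\infty e^{-ct}f(X_t)\,dt$ when $|f|\le1$, the Markov process $X$ is available only through simulation, and work is measured in simulated time. The optimal random truncation estimator of Cui, Fu, Peng and Zhu has worst-case work-variance product $2/c^3$. We prove that the smallest worst-case product among all unbiased algorithms, including adaptive, nonlinear and splitting algorithms, is exactly $\pi/(4c^3)$. The optimum is attained at every expected budget by reading only the last state of each path. The lower bound comes from a martingale with values $\pm\sqrt t$, and on this process every minimax algorithm that does not split paths must return that same terminal-value statistic. For every bounded nonincreasing discount function for which the optimum is finite, random truncation loses a worst-case factor between $2$ and $4$, and both limits are sharp. As the budget grows, allowing bias does not improve the constant. We also obtain the exact leading constant in the worst-case sample complexity of evaluating one state of a discounted Markov reward process.
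\end{abstract}

\section{Introduction}\label{s1}

\emph{Motivation and Problem Formulation.}
Let $X$ be a Markov process, let $f_t:=f(X_t,t)$ be a cost rate, and let $\nu$ be a finite measure on $(0,\infty)$ that describes the discounting. The quantity to be estimated is
\[
\alpha:=\int_0^\infty \E[f_t]\,\nu(dt).
\]
The main case is $\nu(dt)=w(t)dt$ with $w(t)=e^{-ct}$. \citet{cui} draw a horizon $N\sim Q$ independently of $X$ and return
\begin{equation}\label{IQ}
I_Q:=\int_0^N\frac{w(s)f_s}{Q(N>s)}\,ds .
\end{equation}
They determine the best $Q$ under three criteria: variance plus a penalty on work, variance at a given expected work, and the work-variance product.

These results optimize one ingredient of one estimator. A user of the same simulator could also choose horizons after looking at the paths, split paths, fit a model, or combine the data nonlinearly. We therefore ask:
\begin{quote}
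\emph{How much can be gained over optimal random truncation when every simulation algorithm is allowed?}
\end{quote}
For a single known model the question is empty, since an algorithm can output $\alpha$. We take the worst case over models with $|f|\le1$, or over models with $\E[f_t^2]\le1$. The answer is the same for both classes and is determined by
\begin{equation}\label{A}
A:=\int_0^\infty\sqrt t\,\nu(dt).
\end{equation}
For every expected budget $m>0$, the least worst-case variance of an unbiased algorithm is $A^2/m$. Under exponential discounting, $A^2=\pi/(4c^3)$.

\medskip
\emph{Related Literature.}
Randomized estimators of time integrals go back to \citet{glynn83}. \citet{fox} rank several estimators of discounted cost, and \citet{gw} justify the work-variance product as a measure of efficiency. Optimal randomization within a given family of estimators is studied by \citet{rhee}, \citet{vihola}, \citet{kahale} and, recently, \citet{he}.

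The estimator in our upper bound is not new. It is the single-term estimator of \citet{rhee} with the usual square-root allocation. The closest earlier result is that of \citet[Theorems 5.1 and 5.2]{beatson}. They show that this estimator is optimal under adversarial correlations among weighted sums along one path with an independent horizon. Our lower bound places no restriction on the form of the estimator or on the sampling rule.

Lower bounds for general algorithms appear in reinforcement learning. For discount factor $\gamma$ and accuracy $\varepsilon$, the order $(1-\gamma)^{-3}\varepsilon^{-2}$ is known from \citet{azar}, and \citet{pw} give instance-dependent bounds. \citet{metelli} treat resets and quantify the role of the spectral gap. These works determine rates up to constant or logarithmic factors. \citet{poiani1,poiani2} optimize trajectory lengths, in advance and adaptively, for a discrete-time relative of \eqref{IQ}. We know of no earlier determination of the minimax constant.

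Our tools are classical. They are the sequential information inequality of \citet{wolfowitz}, in the quadratic-mean form used by \citet{ih}, and the van Trees inequality \citep{gill}. We apply them to the parabolic martingale of \citet{ps} and \citet{emery}. The new observation is that this process turns the information inequality into an equality, for all discount measures at once.

\medskip
\emph{Contribution.}
We prove the following, under the mild Assumption \ref{as1} on $\nu$.
\begin{enumerate}
\item We solve the worst-case versions of the three problems of \citet{cui} exactly, over all unbiased algorithms (Theorem \ref{minimax}). The lower bound follows from an identity for the excess variance on one explicit process (Theorem \ref{identity}), which also describes the optimal algorithms there.
\item For bounded nonincreasing $w$ with $A<\infty$, the worst-case work-variance product of random truncation can always be improved by a factor of $2$ and never by more than $4$. The factor is $8/\pi$ for exponential discounting (Theorem \ref{ratio}).
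\item For biased algorithms we find the minimax mean squared error up to a universal factor at every budget. When $A<\infty$ we find its exact asymptotic constant and, for bounded costs, the exact asymptotic width of confidence intervals (Theorems \ref{mse} and \ref{ci}). Corollary \ref{discrete} transfers the constants to finite Markov reward processes.
\end{enumerate}
These are worst-case statements. On a particular model, random truncation may be better than the minimax estimator.

\medskip
\emph{Organization.}
Section \ref{s2} solves the unbiased problem. Section \ref{s3} compares the solution with random truncation and with biased algorithms. Section \ref{s4} revisits the numerical example of \citet{cui}, and Section \ref{s5} concludes. Two proofs are deferred to the Appendix.

\section{Minimax Unbiased Estimator}\label{s2}

A \emph{model} is a c\`adl\`ag Markov process $X$ on a Polish space, not necessarily time-homogeneous, together with a measurable cost $f$. Let $\mathcal X_t$ be its state space at time $t$. We use the classes
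\[
\mathcal B:=\{\text{models with }|f|\le1\}\ \subset\ \mathcal L:=\{\text{models with }\E[f_t^2]\le1\text{ for all }t\}.
\]
A general cost $g(X_t,t)$ with $\E[g(X_t,t)^2]\le w(t)^2$ belongs to this setting through $f=g/w$.

An \emph{algorithm} knows $\nu$, $f$ and the spaces $\mathcal X_t$, but not the law of $X$. It draws a random seed and then makes calls to the simulator. For the $k$th call it chooses:
\begin{itemize}
\item a start, which is either a fresh draw from the initial law at time $s_k=0$, or any time $s_k$ and state in $\mathcal X_{s_k}$;
\item a finite deadline, and a stopping time $\tau_k\ge s_k$ of the new path that does not exceed the deadline.
\end{itemize}
It then sees a conditionally independent segment $(X^k_t)_{s_k\le t\le\tau_k}$ of the process. These choices, and the decision to stop, are measurable functions of the seed and the earlier segments. The number $K$ of calls must be finite almost surely in every model considered. The output $I$ is any measurable function of the \emph{transcript}, which consists of the seed and the segments. The work is
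\[
W:=\sum_{k\le K}(\tau_k-s_k).
\]
This covers path-dependent horizons, splitting, resuming old paths, and sampling from a generative model.

For $\mathcal C=\mathcal B$ or $\mathcal L$, we minimize the following over the algorithms that are unbiased on $\mathcal C$:
\begin{enumerate}
\item[(P1)] $\sup_{\mathcal C}\{\Var(I)+\lambda\E[W]\}$, for a given $\lambda>0$;
\item[(P2)] $\sup_{\mathcal C}\Var(I)$, subject to $\sup_{\mathcal C}\E[W]\le m$, for a given $m>0$;
\item[(P3)] $\sup_{\mathcal C}\Var(I)\,\E[W]$, where the product is infinite if either factor is.
\end{enumerate}

\begin{assumption}\label{as1}
$\nu$ is a nonzero finite measure on $(0,\infty)$ with $B:=\int t^{-1/2}\nu(dt)<\infty$.
\end{assumption}

This is assumed throughout. The condition $B<\infty$ holds whenever $\nu$ has a bounded density or is carried by the positive integers.

\subsection{The Terminal-Value Estimator}

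Suppose that $A<\infty$. Draw $N$ from $Q^*$ independently of $X$, simulate up to time $N$, and return $Y$, where
\begin{equation}\label{Y}
Q^*(dt):=\frac{\nu(dt)}{B\sqrt t},\qquad Y:=B\sqrt N f_N .
\end{equation}
For a budget $m$, put $r:=mB/A$. Let $K\in\{\lfloor r\rfloor,\lfloor r\rfloor+1\}$ be random with mean $r$, take $K$ independent copies of $Y$, and set
\begin{equation}\label{Im}
I^*_m:=\frac1r\sum_{i\le K}Y_i=\frac Am\sum_{i\le K}\sqrt{N_i}\,f(X^i_{N_i},N_i).
\end{equation}
When $m\le A/B$, this uses at most one path.

\begin{proposition}\label{upper}
If $A<\infty$, then for every model in $\mathcal L$ the estimator $I_m^*$ is unbiased, has expected work $m$, and has variance at most $A^2/m$.
\end{proposition}

\begin{proof}
From \eqref{Y} we get $\E[Y]=\alpha$, $\E[N]=A/B$ and $\E[Y^2]\le B^2\E[N]=AB$. The first two claims follow. Since $\Var(K)\le r$,
\[
\Var(I_m^*)=\frac{r\Var(Y)+\alpha^2\Var(K)}{r^2}\le\frac{\E[Y^2]}{r}\le\frac{A^2}{m}.\qedhere
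\]
\end{proof}

\subsection{A Least Favorable Process}

An estimator meets the information inequality when it is proportional to the score, and scores are martingales. For \eqref{Im} to be optimal, we should therefore look for a model with $|f_t|=1$ in which $\sqrt t f_t$ is a martingale.

Let $(\xi_t)_{t>0}$ be the Markov chain on $\{-1,1\}$ with uniform marginals that changes sign at rate $1/(4t)$. It is a stationary two-state chain in the time scale $\log t$. The \emph{parabolic martingale} is
\[
Z_0:=0,\qquad Z_t:=\sqrt t\,\xi_t .
\]
It is a martingale because $\E[\xi_t\mid\xi_s]=\sqrt{s/t}\,\xi_s$ for $0<s<t$. Since $Z_t^2=t$, its predictable quadratic variation is $\langle Z\rangle_t=t$. We take $\mathcal X_t=\{\pm\sqrt t\}$ and $f=\sgn$.

A \emph{window} is an interval $J=(a,b]$ with $0<a<b<\infty$. For $|\theta|<1/(2\sqrt b)$, let $Z^{J,\theta}$ evolve like $Z$ up to time $a$, and afterwards jump from $z$ to $-z$ at rate
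\begin{equation}\label{rate}
\frac{1-2\theta z1_J(t)}{4t}.
\end{equation}
All these models belong to $\mathcal B$. For a fixed window we write $\PP_\theta$, $\E_\theta$ and $\alpha_\theta$. The law $\PP_0$ corresponds to $Z$ and does not depend on $J$.

\begin{lemma}\label{mean}
We have $\E_\theta[f_t]=\theta\,|J\cap(0,t]|/\sqrt t$. Hence $\alpha_\theta=\theta A_J$, where
\[
A_J:=\int\frac{|J\cap(0,t]|}{\sqrt t}\,\nu(dt)=B\int_J Q^*(N>s)\,ds,
\]
and $A_J\uparrow A$ as $J\uparrow(0,\infty)$.
\end{lemma}

\begin{proof}
The function $u(t):=\E_\theta[f_t]$ vanishes for $t\le a$. By \eqref{rate}, the forward equation is $u'(t)=-u(t)/(2t)+\theta1_J(t)/\sqrt t$. Thus $(\sqrt t\,u(t))'=\theta1_J(t)$. The remaining claims follow from Fubini's theorem and monotone convergence.
\end{proof}

Now run an algorithm on these models, and call its segments $Z^k$. Put $J_k:=J\cap(s_k,\tau_k]$ and
\[
S:=\sum_{k\le K}\big(Z^k_{\tau_k}-Z^k_{s_k}\big),\qquad
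S_J:=\sum_{k\le K}\int_{J_k}dZ^k_t,\qquad
W_J:=\sum_{k\le K}|J_k|.
\]
The symbol $\sum_\Delta$ denotes a sum over the finitely many jumps $\Delta=-2Z^k_{t-}$ that occur at times $t\in J_k$, $k\le K$. Each satisfies $\Delta^2=4t\le4b$. Between jumps $dZ_t=Z_t\,dt/(2t)$, so
\begin{equation}\label{SJ}
S_J=\sum_\Delta\Delta+\sum_{k\le K}\int_{J_k}\frac{Z^k_t}{2t}\,dt .
\end{equation}
Finally, let $V_J:=\sum_\Delta\Delta^2$ and $\rho(x):=x-\log(1+x)\ge0$.

\begin{lemma}\label{lik}
For every algorithm and every window, the following hold.
\begin{enumerate}
\item[(i)] The law of the transcript under $\PP_\theta$ has a density $L_\theta$ with respect to $\PP_0$, and
\begin{equation}\label{L}
\ell_\theta:=\log L_\theta=\theta S_J-\sum_\Delta\rho(\theta\Delta).
\end{equation}
\item[(ii)] If $\E_\theta[W]<\infty$, then $\E_\theta[\partial_\theta\ell_\theta]=0$ and $\E_\theta[(\partial_\theta\ell_\theta)^2]\le\E_\theta[W]/(1-2|\theta|\sqrt b)$.
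\item[(iii)] If $\E_0[W]<\infty$, then $\E_0[S]=\E_0[S_J]=0$, $\E_0[S^2]=\E_0[W]$, and
\[
\E_0[S_J^2]=\E_0[SS_J]=\E_0[V_J]=\E_0[W_J].
\]
\end{enumerate}
Parts (i) and (ii) also hold for the frozen models $X_t=Z^{J,\theta}_{t\wedge b}$.
\end{lemma}

\begin{proof}
(i) The two laws differ only in their jump rates on $J$, where both rates are bounded and bounded away from zero. We use the likelihood formula for jump processes \citep[Chapter VI]{bremaud} and optional sampling. Given the past, the $k$th segment has density
\[
\prod_{\text{jumps in }J_k}(1+\theta\Delta)\cdot\exp\Big(\theta\int_{J_k}\frac{Z^k_t}{2t}\,dt\Big).
\]
The seed and the decision rules do not depend on $\theta$. On $\{K=n\}$, the density of the transcript is therefore the product of the first $n$ such factors. Since $K<\infty$ under both laws, \eqref{SJ} gives \eqref{L}.

(ii) The $k$th segment contributes
\[
\sum_{\text{jumps in }J_k}\frac{\Delta}{1+\theta\Delta}+\int_{J_k}\frac{Z_t^k}{2t}\,dt
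\]
to $\partial_\theta\ell_\theta$. By \eqref{rate}, this is a compensated sum of jumps under $\PP_\theta$, with predictable quadratic variation $\int_{J_k}(1-2\theta Z_t^k)^{-1}dt$. The event $\{K\ge k\}$ is determined before call $k$. The contributions, set to zero for $k>K$, are thus martingale differences. Their second moments sum to at most $\E_\theta[W]/(1-2|\theta|\sqrt b)$, so the series converges in $L^2$ and the claim follows.

(iii) Apply the same martingale-difference argument to $S$ and $S_J$, using $\langle Z\rangle_t=t$. For $V_J$, note that jumps of squared size $4t$ arrive at rate $1/(4t)$.

The proofs of (i) and (ii) do not use the behavior after time $b$, apart from its being the same for all $\theta$.
\end{proof}

At $\theta=0$, each unit of time simulated inside the window thus carries exactly one unit of Fisher information, whatever the time and the state. This is why adaptive sampling and splitting cannot help.

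\begin{lemma}\label{dqm}
If $\E_0[W]<\infty$, then $(\sqrt{L_\theta}-1)/\theta\to S_J/2$ in $L^2(\PP_0)$ as $\theta\to0$.
\end{lemma}

\begin{proof}
Put $y_\theta:=\sqrt{L_\theta}-1$ and $v:=\E_0[W_J]$. By \eqref{L}, $y_\theta/\theta\to S_J/2$ almost surely. We have $\rho(x)\le x^2$ for $|x|\le1/2$, and $\rho(x)/x^2\to1/2$ as $x\to0$. Lemma \ref{lik}(iii) and domination by $V_J$ give $\theta^{-2}\E_0[-\ell_\theta]\to v/2$.

Since $\E_0[L_\theta]=1$, we have $\E_0[y_\theta^2]=-2\E_0[y_\theta]$. Also $-\ell_\theta=-2y_\theta+2\rho(y_\theta)$. Hence
\[
\E_0[y_\theta^2]=\E_0[-\ell_\theta]-2\E_0[\rho(y_\theta)].
\]
Fatou's lemma gives $\liminf2\theta^{-2}\E_0[\rho(y_\theta)]\ge\E_0[S_J^2]/4=v/4$. It follows that
\[
\limsup_{\theta\to0}\E_0[(y_\theta/\theta)^2]\le v/4=\E_0[(S_J/2)^2].
\]
Together with almost sure convergence, this implies convergence in $L^2$.
\end{proof}

\begin{theorem}\label{identity}
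Let an algorithm be unbiased for all the models $Z^{J,\theta}$. Suppose that $m_0:=\E_0[W]<\infty$, and that for each window $\Var_\theta(I)$ is bounded in a neighborhood of $\theta=0$. Then $A<\infty$, $m_0>0$, and
\begin{equation}\label{id}
\Var_0(I)=\frac{A^2}{m_0}+\E_0\Big[\Big(I-\frac A{m_0}S\Big)^2\Big].
\end{equation}
\end{theorem}

\begin{proof}
Fix a window. By unbiasedness and Lemma \ref{mean},
\[
A_J=\frac{\E_\theta[I]-\E_0[I]}{\theta}=\E_0\Big[I\big(\sqrt{L_\theta}+1\big)\frac{\sqrt{L_\theta}-1}{\theta}\Big].
\]
The variables $I\sqrt{L_\theta}$ are bounded in $L^2(\PP_0)$ for small $\theta$, because $\E_0[I^2L_\theta]=\E_\theta[I^2]$. They converge to $I$ almost surely, hence weakly in $L^2$. The other factor converges strongly by Lemma \ref{dqm}. Therefore
\begin{equation}\label{cov}
\E_0[IS_J]=A_J .
\end{equation}
Let $J\uparrow(0,\infty)$. By Lemma \ref{lik}(iii), $\E_0[(S-S_J)^2]=\E_0[W-W_J]\to0$, so $\E_0[IS]=A$. This shows that $A<\infty$. Since $A>0$, it also shows that $m_0=\E_0[S^2]>0$. Expanding the square in \eqref{id} and using $\E_0[I]=0$ completes the proof.
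\end{proof}

\subsection{Solution of the Three Optimization Problems}

\begin{theorem}\label{minimax}
Let $\mathcal C$ be $\mathcal B$ or $\mathcal L$. The optimal values of (P1), (P2) and (P3) are, respectively,
\[
2A\sqrt\lambda,\qquad A^2/m,\qquad A^2 .
\]
If $A<\infty$, they are attained by $I_m^*$, with $m=A/\sqrt\lambda$ in (P1) and with any $m$ in (P3). If $A=\infty$, no unbiased algorithm has a finite objective in any of the three problems.
\end{theorem}

\begin{proof}
The upper bounds are Proposition \ref{upper}. For the lower bounds, take an unbiased algorithm with a finite objective. In (P1) and (P2) it plainly satisfies the hypotheses of Theorem \ref{identity}.

In (P3) we have $m_0<\infty$. If $m_0=0$, then $L_\theta=1$ and $\E_\theta[I]$ does not depend on $\theta$, which contradicts unbiasedness on a window with $A_J>0$. So $m_0>0$, and Fatou's lemma gives $\liminf_{\theta\to0}\E_\theta[W]\ge m_0$. The variances are then bounded near $\theta=0$, and Theorem \ref{identity} applies again.

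In every case $A<\infty$ and $\Var_0(I)\ge A^2/m_0$. This gives the bounds for (P2) and (P3). For (P1), use $A^2/m_0+\lambda m_0\ge2A\sqrt\lambda$.
\end{proof}

We say that an algorithm \emph{does not split} if each call either starts a fresh path at time $0$ or extends an existing path from its current end.

\begin{corollary}\label{unique}
Let $A<\infty$, and let an algorithm that does not split be optimal in (P1), (P2) or (P3). Run it on $Z$, and let $N_i$ be the final length of its $i$th path $X^i$. Then
\[
I=\frac A{m_0}\sum_i\sqrt{N_i}\,\sgn(X^i_{N_i})\ \text{ a.s.},\qquad
\E_0\big[\#\{i:N_i>s\}\big]=\frac{m_0B}{A}\,Q^*(N>s)\ \text{ for all }s>0 .
\]
\end{corollary}

\begin{proof}
Optimality forces the last term of \eqref{id} to vanish, so $I=AS/m_0$. Without splitting, $S$ telescopes to $\sum_iX^i_{N_i}$, which gives the first claim. Next, \eqref{cov} and Lemma \ref{lik}(iii) give $\E_0[W_J]=m_0A_J/A$. The two sides of the second claim therefore have the same integral over every window. Both are right-continuous in $s$, so they are equal.
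\end{proof}

On $Z$, then, a minimax algorithm that does not split has no freedom in its output or in the expected distribution of its horizons. It must discard the values along each path, although it has already paid for them.

\begin{corollary}\label{expo}
If $\nu(dt)=e^{-ct}dt$, the minimax work-variance product is $\pi/(4c^3)$. It is attained by the one-path estimator
\[
\sqrt{\pi N/c}\;f_N,\qquad N=G^2/(2c),\qquad G\text{ standard normal}.
\]
\end{corollary}

\begin{proof}
Here $A=\sqrt\pi/(2c^{3/2})$ and $B=\sqrt{\pi/c}$, and $Q^*$ is the gamma law with shape $1/2$ and rate $c$.
\end{proof}

\begin{remark}
Short paths need not be nearly free. If a fresh path has an extra set-up cost $s_0>0$, Theorem \ref{minimax} holds with $A=\int\sqrt{s_0+t}\,\nu(dt)$. For the upper bound, replace $\sqrt t$ by $\sqrt{s_0+t}$ in $B$ and in \eqref{Y}. For the lower bound, use $X_t=Z^{J,\theta}_{s_0+t}$. Each call to $X$ is then a call to $Z^{J,\theta}$ with the same cost, and $\nu$ is shifted by $s_0$.
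\end{remark}

\section{Minimax Estimator Vs.\ Truncation and Biased Estimators}\label{s3}

\subsection{Comparison with Random Truncation}

Let $\nu(dt)=w(t)dt$ and $\bar w(t):=\int_t^\infty w(s)ds$. Define
\[
T_w:=\sup_{\mathcal C}\ \inf_Q\ \Var(I_Q)\,\E[N],
\]
where $Q(N>s)>0$ whenever $w(s)>0$. The order of the supremum and infimum lets $Q$ be tuned to the model, as in \citet{cui}.

\begin{theorem}\label{ratio}
Let $w$ be bounded, nonincreasing and right-continuous, with $A<\infty$. For $\mathcal C=\mathcal B$ or $\mathcal L$,
\[
T_w=2\Big(\int_0^\infty\sqrt{w\bar w}\,dt\Big)^2\qquad\text{and}\qquad 2\le\frac{T_w}{A^2}\le4 .
\]
Both constants are sharp. For $w(t)=e^{-ct}$ we have $T_w=2/c^3$, and the ratio is $8/\pi$.
\end{theorem}

\begin{proof}
As in Lemma 1 of \citet{cui}, Fubini's theorem gives
\[
\E[I_Q^2]\le2\int_0^\infty\!\!\int_s^\infty\frac{w(s)w(t)\,\E|f_sf_t|}{Q(N>s)}\,dt\,ds\le2\int_0^\infty\frac{w(s)\bar w(s)}{Q(N>s)}\,ds .
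\]
If $f_t$ is a fair random sign that is constant in time, both inequalities are equalities and $\alpha=0$. By Cauchy--Schwarz, the right side times $\E[N]=\int Q(N>s)ds$ is at least $2(\int\sqrt{w\bar w})^2$. Equality holds when $Q(N>s)$ is proportional to the bounded nonincreasing function $\sqrt{w\bar w}$. This proves the formula for $T_w$.

Since $\int t^{-1/2}\bar w(t)dt=2A$, Cauchy--Schwarz gives
\[
\Big(\int\sqrt{w\bar w}\,dt\Big)^2\le\int\sqrt t\,w\,dt\int\frac{\bar w}{\sqrt t}\,dt=2A^2 .
\]
For the other direction, write $w(t)=\int1_{\{t<u\}}\mu(du)$ with a finite measure $\mu$. Then $\bar w(t)=\int(u-t)_+\mu(du)$, and Cauchy--Schwarz gives $\sqrt{w(t)\bar w(t)}\ge\int\sqrt{(u-t)_+}\,\mu(du)$. Integrating in $t$,
\[
\int\sqrt{w\bar w}\,dt\ge\frac23\int u^{3/2}\mu(du)=A .
\]

The ratio equals $2$ for $w=1_{[0,1)}$. For $w(t)=(1+t)^{-p}$ with $p>3/2$, we have $\int\sqrt{w\bar w}=(p-1)^{-1/2}(p-3/2)^{-1}$ and $A\le(p-3/2)^{-1}$. The ratio is then at least $2/(p-1)$, which tends to $4$ as $p\downarrow3/2$. In the exponential case, $\sqrt{w\bar w}=e^{-ct}/\sqrt c$.
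\end{proof}

\subsection{Comparison with Biased Estimators}

\citet{cui} show that, on one path of an exponential L\'evy process, fixed truncation has a smaller mean squared error than random truncation with the same expected length. It is natural to ask whether bias can also lower the constant $A^2$. Let $R(m)$ be the infimum of $\sup_{\mathcal C}\E[(I-\alpha)^2]$ over all algorithms with $\sup_{\mathcal C}\E[W]\le m$, and put
\[
\Psi(T):=\int\sqrt{t\wedge T}\,\nu(dt).
\]

\begin{theorem}\label{mse}
Let $\mathcal C$ be $\mathcal B$ or $\mathcal L$. For every $m>0$,
\[
\frac{\Psi(m)^2}{60\,m}\le R(m)\le\frac{\Psi(m)^2}{m}.
\]
If $\Psi$ is slowly varying at infinity, then $R(m)\sim\Psi(m)^2/m$ as $m\to\infty$. In particular, $mR(m)\to A^2$ when $A<\infty$.
\end{theorem}

\begin{proof}
For the upper bound, apply Proposition \ref{upper} to the restriction of $\nu$ to $(0,m]$, or output $0$ if this restriction vanishes. The standard deviation is at most $m^{-1/2}\int_{(0,m]}\sqrt t\,\nu(dt)$, and the absolute bias is at most $\nu((m,\infty))$. These two bounds add up to $\Psi(m)/\sqrt m$.

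For the lower bound, we show that for all $T>0$ and $u\in(0,1)$,
\begin{equation}\label{vt}
R(m)\ge\frac{\Psi(T)^2}{m/(1-u)+4\pi^2T/u^2}.
\end{equation}
Take $J=(a,T]$ and the frozen models $X_t=Z^{J,\theta}_{t\wedge T}$. By Lemma \ref{mean}, their expected cost is $\theta D_a$, where
\[
D_a:=\int\frac{(t\wedge T-a)_+}{\sqrt{t\wedge T}}\,\nu(dt)\ \uparrow\ \Psi(T)\qquad\text{as }a\downarrow0 .
\]
Put $h:=u/(2\sqrt T)$, and let $p(\theta):=h^{-1}\cos^2(\pi\theta/(2h))$ on $[-h,h]$. This density vanishes at both ends and has $\int p'^2/p=\pi^2/h^2$. For each transcript, integration by parts gives
\[
\int(I-\theta D_a)\,\partial_\theta\big(p(\theta)L_\theta\big)\,d\theta=D_a\int p(\theta)L_\theta\,d\theta .
\]
We may assume that the worst-case mean squared error $R$ of the algorithm is finite. Taking $\E_0$, and then using Cauchy--Schwarz and Lemma \ref{lik}(ii), we obtain
\[
D_a=\int\E_\theta\Big[(I-\theta D_a)\Big(\frac{p'}p+\partial_\theta\ell_\theta\Big)\Big]p\,d\theta
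\le\sqrt R\,\Big(\frac{\pi^2}{h^2}+\frac m{1-u}\Big)^{1/2}.
\]
The same estimate justifies the use of Fubini's theorem. Letting $a\downarrow0$ proves \eqref{vt}.

The choice $T=m$, $u=0.9$ gives the constant $60$. If $\Psi$ is slowly varying, take $T=\epsilon m$ and let $m\to\infty$, $\epsilon\to0$ and $u\to0$, in that order.
\end{proof}

For $w(t)=(1+t)^{-p}$ with $1<p<3/2$, the theorem shows that $R(m)$ is of order $m^{-2(p-1)}$. At $p=3/2$ it gives $R(m)\sim(\log m)^2/m$.

The constant $A$ also determines the width of confidence intervals under a hard budget. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{ci}
Let $A<\infty$ and $z>0$. With the infimum taken over all algorithms that satisfy $W\le m$ almost surely in every model of $\mathcal B$,
\[
\lim_{m\to\infty}\ \inf\ \sup_{\mathcal B}\ \PP\big(|I-\alpha|>zA/\sqrt m\big)=2(1-\Phi(z)).
\]
\end{theorem}

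Finally, consider time-homogeneous Markov chains in discrete time with finitely many states, a known initial state, and a known reward function $r$ with values in $[0,1]$. The target is $\sum_{n\ge1}\gamma^{n-1}\E[r(X_n)]$, where $0<\gamma<1$. One unit of work produces one transition from any chosen state. Put
\[
C_\gamma:=\frac14\Big(\sum_{n\ge1}\gamma^{n-1}\sqrt n\Big)^2,\qquad\text{so that}\qquad C_\gamma\sim\frac{\pi}{16(1-\gamma)^3}\quad\text{as }\gamma\uparrow1 .
\]

\begin{corollary}\label{discrete}
Fix $\gamma$, and take the worst case over all such chains, with no bound on the number of states.
\begin{enumerate}
\item[(i)] With at most $m$ transitions in expectation, the minimax variance of unbiased algorithms is $C_\gamma/m$ for every $m>0$.
\item[(ii)] With the same budget, the minimax mean squared error of all algorithms is $(1+o(1))C_\gamma/m$ as $m\to\infty$.
\item[(iii)] For fixed $\delta\in(0,1)$, the least hard budget that gives error at most $\varepsilon$ with probability at least $1-\delta$ is $(1+o(1))\,C_\gamma\,[\Phi^{-1}(1-\delta/2)]^2/\varepsilon^2$ as $\varepsilon\to0$.
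\end{enumerate}
\end{corollary}

Theorem \ref{ci} and Corollary \ref{discrete} are proved in the Appendix. For comparison, consider the Hoeffding bound of \citet{poiani1} with their optimal schedule. For a long horizon, and ignoring rounding, its variance parameter is $(1+\gamma)/(4(1-\gamma)^3m)$. The ratio of this quantity to $C_\gamma/m$ tends to $8/\pi$ as $\gamma\uparrow1$.

\section{A Numerical Example}\label{s4}

Terminal values can also be efficient away from the worst case. Let $g_t=e^{-ct}X_t^\beta$, where $X$ is an exponential L\'evy process with $X_0=1$. Suppose that
\[
\E[g_t]=e^{-\zeta t},\qquad\E[g_t^2]=e^{-2\eta t},\qquad\eta>0,
\]
and put $\kappa:=2(\zeta-\eta)\ge0$. The target is $\alpha=1/\zeta$. Since the mean cost is not zero, we stratify the horizons, as in \citet{vihola}. Let $U_i$ be independent and uniform on $((i-1)/n,i/n)$, and let $N_i:=-\eta^{-1}\log U_i$. With independent paths $g^i$, set
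\[
\hat I_n:=\frac1n\sum_{i=1}^n\frac{g^i_{N_i}}{\eta U_i}.
\]

\begin{proposition}\label{levy}
(i) The estimator $\hat I_n$ is unbiased, and its work-variance product is at most
\[
\frac{\kappa}{\eta^3(\eta+\kappa)}+\frac1{4n\eta^3}.
\]
(ii) Let $X$ be a geometric Brownian motion with drift $\mu$ and volatility $\sigma>0$. Any algorithm that is unbiased, with bounded variance, for all drifts in a neighborhood of $\mu$ has work-variance product at least $\kappa/\zeta^4$ at $\mu$.
\end{proposition}

\begin{proof}
(i) The average of the densities of the $N_i$ is $q(t)=\eta e^{-\eta t}$, and $q(N_i)=\eta U_i$. So $\hat I_n$ is unbiased and has expected work $n/\eta$. Conditioning on the $U_i$ gives
\[
\Var(\hat I_n)=\frac1n\int_0^\infty\frac{e^{-2\eta t}-e^{-2\zeta t}}{q(t)}\,dt+\frac1{n^2\eta^2}\sum_{i=1}^n\Var\big(U_i^{\zeta/\eta-1}\big).
\]
The integral equals $\kappa/(\eta^2(\eta+\kappa))$. The function $u^{\zeta/\eta-1}$ is monotone with values in $[0,1]$, so its oscillations over the strata sum to at most $1$. The last sum is therefore at most $1/4$.

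(ii) This is the classical sequential information inequality. We may assume $\E[W]<\infty$. With drift $\mu+\theta\sigma$, the target is $1/(\zeta-\theta\beta\sigma)$. Girsanov's theorem gives $\ell_\theta=\theta S-\theta^2W/2$, where $S$ is the sum of the Brownian increments over all segments. As before, $\E[S]=0$ and $\E[S^2]=\E[W]$. The proofs of Lemma \ref{dqm} and of \eqref{cov} then give $\E[IS]=\beta\sigma/\zeta^2$. Apply Cauchy--Schwarz and use $\kappa=\beta^2\sigma^2$.
\end{proof}

\citet{cui} take $\mu=0.1$, $\sigma=0.35$, $c=0.6$ and $\beta=0.5$. Then $\zeta=0.5653125$, $\eta=0.55$ and $\kappa=0.030625$. The first line below is their reported optimum, and the other lines evaluate Proposition \ref{levy}.

\begin{center}
\begin{tabular}{lc}
\hline
Estimator & Work-variance product\\
\hline
Optimal random truncation & $0.684$\\
Stratified terminal values, $n=100$ & $\le0.333$\\
Stratified terminal values, $n\to\infty$ & $\le0.318$\\
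Any algorithm as in Proposition \ref{levy}(ii) & $\ge0.299$\\
\hline
\end{tabular}
\end{center}

In this example the product can be reduced by a factor of more than $2.1$, and no algorithm covered by (ii) reduces it by a factor of $2.3$.

\section{Conclusion}\label{s5}

For bounded costs, and for costs with bounded second moments, the minimax work-variance product over all unbiased simulation algorithms is $(\int\sqrt t\,\nu(dt))^2$. The parabolic martingale is least favorable for every discount measure considered. Under exponential discounting, the worst case of optimal random truncation can be improved by exactly $8/\pi$, and bias gives no further gain at large budgets.

Our classes impose no mixing condition and no bound on the number of states. For rapidly mixing chains it pays to average along the path \citep{metelli}. The sharp constants under such restrictions are not determined here.

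\section*{Appendix}

\subsection*{Proof of Theorem \ref{ci}}

\begin{proof}
\emph{Upper bound.} Fix $\epsilon\in(0,1)$ and let $n:=\lfloor(1-\epsilon)mB/A\rfloor$. Draw $N_1,\dots,N_n$ independently from $Q^*$. If their sum exceeds $m$, output $0$ without simulating. The probability of this event does not depend on the model, and it tends to $0$ by the law of large numbers. Otherwise output the average of the $n$ variables \eqref{Y}.

Take any sequence of budgets tending to infinity and any sequence of models in $\mathcal B$. Pass to a subsequence along which $\Var(Y)$ converges; the limit is at most $AB$. The Lindeberg condition holds because $|Y|\le B\sqrt N$ and $\E[N]<\infty$. Thus $\sqrt m(I-\alpha)$ converges in law to a centered normal variable with variance at most $A^2/(1-\epsilon)$. The upper limit of the worst-case error probability is therefore at most $2(1-\Phi(z\sqrt{1-\epsilon}))$. Let $\epsilon\downarrow0$.

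\medskip
\emph{Lower bound.} Fix $z'>z$ and a window $J=(a,b]$ with $z'A_J>zA$. For each $m$, take an algorithm with $W\le m$ and run it on the models $Z^{J,\theta}$. After it stops, add finitely many fresh paths so that $W_J=m$ exactly. The output ignores these paths, so its law is unchanged.

We first find the limit of the likelihood ratios under $\PP_0$. For real $x$, put
\[
\Lambda(x):=\sum_{k\le K}\int_{J_k}\big(e^{-2ixZ^k_t}-1+2ixZ^k_t\big)\frac{dt}{4t}.
\]
By the exponential formula for compensated jumps, the factor that each segment contributes to $\exp(ixS_J-\Lambda(x))$ has conditional mean one. The partial products have modulus at most $e^{x^2m/2}$. Bounded convergence gives $\E_0[\exp(ixS_J-\Lambda(x))]=1$. By Taylor's formula,
\[
|\Lambda(x)+x^2m/2|\le m|x|^3\sqrt b/3 .
\]
Taking $x=h/\sqrt m$ shows that $S_J/\sqrt m$ converges in law to a standard normal variable $G$.

Next, $V_J-m$ is a compensated sum of jumps of size $4t$ that arrive at rate $1/(4t)$. Its second moment is at most $4bm$, so $V_J/m\to1$ in probability. Since $|\Delta|\le2\sqrt b$, formula \eqref{L} now gives, for each fixed $h$,
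\[
\ell_{h/\sqrt m}=hS_J/\sqrt m-h^2/2+o_{\PP_0}(1).
\]

Fix an integer $n\ge1$. For $0\le j\le n$, put $h_j:=2jz'$ and $\theta_j:=h_j/\sqrt m$; these parameters are admissible for large $m$. Let $\varepsilon:=zA/\sqrt m$. Consecutive targets $\alpha_{\theta_j}$ differ by $2z'A_J/\sqrt m>2\varepsilon$. So at least one of the two events below always occurs, and
\[
\PP_{\theta_j}(I>\alpha_{\theta_j}+\varepsilon)+\PP_{\theta_{j+1}}(I<\alpha_{\theta_{j+1}}-\varepsilon)\ge\E_0[L_{\theta_j}\wedge L_{\theta_{j+1}}].
\]
By convergence in law and nonnegativity, the lower limit of the right side is at least
\[
\E\big[e^{h_jG-h_j^2/2}\wedge e^{h_{j+1}G-h_{j+1}^2/2}\big]=2(1-\Phi(z')).
\]
Sum over $0\le j<n$. Each tail of each model is counted at most once, so
\[
\liminf_{m\to\infty}\ \max_{0\le j\le n}\PP_{\theta_j}(|I-\alpha_{\theta_j}|>\varepsilon)\ge\frac{n}{n+1}\,2(1-\Phi(z')).
\]
Let $n\to\infty$ and then $z'\downarrow z$.
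\end{proof}

\subsection*{Proof of Corollary \ref{discrete}}

\begin{proof}
Let $\nu$ put mass $\gamma^{n-1}$ at each integer $n\ge1$, and let $f=2r-1$. The target is $1/(2(1-\gamma))+\alpha/2$, and $C_\gamma=A^2/4$. The estimators in Proposition \ref{upper} and Theorem \ref{ci} use integer horizons, and a horizon $N$ costs $N$ transitions. They give the three upper bounds.

For the lower bounds, fix an integer $T\ge1$. For each $J$ and $\theta$, the sequence $X_n=Z^{J,\theta}_{n\wedge T}$ is a time-homogeneous chain on $\{0,\pm1,\pm\sqrt2,\dots,\pm\sqrt T\}$ that starts at $0$. Give it the reward $(1+\sgn)/2$. A transition from $\pm\sqrt n$ with $n<T$ is one call to $Z^{J,\theta}$ on $[n,n+1]$, and the states $\pm\sqrt T$ are absorbing.

An algorithm for finite chains thus yields an algorithm for the models $Z^{J,\theta}$ with no more work. The discount measure for these models is the image of $\nu$ under $t\mapsto t\wedge T$, and its constant \eqref{A} is $\Psi(T)$. The lower bounds in Theorem \ref{identity}, in \eqref{vt} and in Theorem \ref{ci} use only these models and their versions frozen at $T$. They therefore hold for finite chains with $\Psi(T)$ in place of $A$. Since $\Psi(T)\uparrow A$, parts (i) and (ii) follow, and so does the limit in Theorem \ref{ci} for finite chains.

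For (iii), take $m=z^2C_\gamma/\varepsilon^2$. As $\varepsilon\to0$, the minimax probability of an error larger than $\varepsilon$ tends to $2(1-\Phi(z))$. This limit is below $\delta$ when $z>\Phi^{-1}(1-\delta/2)$ and above $\delta$ when $z<\Phi^{-1}(1-\delta/2)$. The minimax error probability is nonincreasing in the budget, which gives the claim.
\end{proof}

\end{document}
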